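# Optimal Timely Coordination with a Shared Clock: A Finite Response Logic and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timely-coordinated response problem, several agents must react to an external input, subject to bounds on the time differences between their reactions. Gonczarowski gave an optimal rule for systems with a shared clock: respond once a certain causal structure exists for every path in the constraint graph. There are generally infinitely many such paths.

We sharpen this result for discrete time and finitely many agents. With $n$ agents and $T$ elapsed time steps, paths with $nT+1$ vertices suffice, and for fixed $n$ the rule can be evaluated in polynomial time. We then classify every fixed satisfiable set of constraints by a condition on triples of agents, which we call circularity. For circular constraints, polynomially many paths suffice, and the optimal protocol runs in polynomial time on all networks. For all other constraints, exponentially many paths are necessary, and evaluating the rule is coNP-complete. Moreover, if P ≠ NP and non-circular constraints are scaled by an integer $\lambda\ge1$, then the best competitive ratio of a deterministic polynomial-time protocol is $1+\Theta(\lambda)$.

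## 1 Introduction

An optimal protocol can be used only if the agents can compute what it tells them to do. This work determines the timing constraints for which they can do so efficiently.

### 1.1 An Informal Example

**Example 1.1.** Three pumps, connected to a network with bounded message delays, must start after an alarm. An engineer considers three specifications, each stricter than the one before.

- **(A)** Pump 2 starts at most one second after pump 1, pump 3 at most one second after pump 2, and pump 1 at most one second after pump 3.
- **(B)** Any two pumps start at most one second apart.
- **(C)** All three pumps start together.

Wherever it can be met, each specification has a protocol that is fastest in every run [7]. We show that for (A), as for (C), this protocol runs in polynomial time. For (B), unless P = NP, every polynomial-time protocol is slower than optimal by a fixed factor in some runs on some networks.

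### 1.2 Overview

Halpern and Moses [9] connected simultaneous and nearly simultaneous action with variants of common knowledge. Ben-Zvi and Moses [3, 4] identified the causal structures behind ordered and simultaneous responses, which they called centipedes and brooms. Gonczarowski [7] allowed an arbitrary *constraining function* $\delta$ on a set $I$ of agents: $j$ must respond at most $\delta(i,j)$ time units after $i$. He described the optimal protocol in two equivalent ways. One uses a fixed point, developed further in [8] as timely common knowledge. The other requires a centipede for every path in the graph of $\delta$. We call an agent *ready* when this requirement holds.

Neither description bounds the work needed to recognise readiness, and the issue of implementation is raised in [8, Section 6]. A finite procedure appears in [7, Section 9.1]. It enumerates all paths up to a length governed by the delivery bounds, and their number can be exponential.

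Let $\hat\delta$ be the shortest-path closure of $\delta$. We call $\delta$ **circular** if, whenever $x,y,z$ lie in one strongly connected component and $\hat\delta(x,y)+\hat\delta(y,x)>0$,

$$\hat\delta(x,z)+\hat\delta(z,y)=\hat\delta(x,y)\quad\text{or}\quad \hat\delta(y,z)+\hat\delta(z,x)=\hat\delta(y,x). \tag{1}$$

In our main result, $n$ counts all agents in the network, and $T$ counts the time steps since the input, inclusive. A set of paths is *$(n,T)$-complete* if checking only these paths decides readiness within these limits. Section 3 gives the formal definitions.

**Theorem 1.2 (Dichotomy).** *Fix a finite set $I$ and a constraining function $\delta$ with values in $\mathbb Z\cup\{\infty\}$ and no negative cycles. The following hold in the discrete-time, shared-clock model of Section 2.*

1. *The paths with at most $nT+1$ vertices form an $(n,T)$-complete set. Readiness is in coNP, and can be decided in time $(T+1)^n$ times a polynomial in the input size.*
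2. *If $\delta$ is circular, then there is an $(n,T)$-complete set of size polynomial in $nT$, and the optimal protocol runs in polynomial time.*
3. *If $\delta$ is not circular, then:*
   - *(a) for every fixed $n\ge|I|+4$, the smallest $(n,T)$-complete set has size $2^{\Theta(T)}$;*
   - *(b) deciding readiness is coNP-complete, even in networks with finite delivery bounds in which the problem is solvable;*
   - *(c) there are constants $c,C>0$, depending only on $\delta$, such that for every integer $\lambda\ge1$, the function $\lambda\delta$ has a $(1+C\lambda)$-competitive polynomial-time protocol but, unless P = NP, no $(1+c\lambda)$-competitive one.*

The closest complexity results that we know concern faulty processors. Moses and Tuttle [14] showed that optimal simultaneous action requires NP-hard computation under general omission failures. Bazzi and Neiger [2] extended this to almost-optimal action. In our setting nothing fails and simultaneous action is easy. The hardness comes from the timing constraints.

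Section 4 describes the structure of circular functions. Section 5 proves the upper bounds of Theorem 1.2, and Section 6 proves the lower bounds. Section 7 applies the theorem to previously studied problems.

## 2 A Discrete-Time Model

A *context* consists of a finite set $V$ of $n$ agents, a distinguished agent $s$, and directed channels. Each channel has a delivery bound in $\{1,2,\dots\}\cup\{\infty\}$. We write $d(a,a')$ for the distance from $a$ to $a'$ with respect to these bounds, with $d(a,a)=0$.

Time ranges over $0,1,2,\dots$, and all agents know the time and the context. At each time an agent observes its incoming messages and inputs. It may then send a message on each outgoing channel, and may *respond*. Protocols are deterministic.

A *run* specifies whether $s$ observes the external input $\tilde e$ and, if so, at what time $t_0$. In that case the run is *triggered*. For each channel and each sending time, a run also specifies a finite integer delay between 1 and the bound of the channel. Different protocols can therefore be compared in the same run.

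A *node* is an agent-time pair. We use the two relations of Ben-Zvi and Moses [3], in the form that they take when messages are sent at every opportunity.

**Definition 2.1 (Syncausality and Bound Guarantee).** In a given run, $\leadsto$ is the reflexive and transitive closure of the following steps:

- $(a,u)\to(a,u+1)$;
- $(a,u)\to(a',u')$, where $u'$ is the delivery time of a message sent from $a$ to $a'$ at time $u$.

We write $(a,u)\dashrightarrow(a',u')$, and say that $(a,u)$ *guarantees* $(a',u')$, if $u+d(a,a')\le u'$.

The relation $\dashrightarrow$ is transitive and is contained in $\leadsto$. Distinct nodes related by $\leadsto$ have distinct times.

The *view* at a node $\theta$ lists the nodes $\theta'\leadsto\theta$, together with the deliveries and the input occurring at them. At time $t$ it has size polynomial in $n$ and $t$, and agents can maintain their views by forwarding them. By induction on time, the state of any protocol at $\theta$ is a function of this view. We may thus regard a protocol as a rule that decides from the view whether to respond.

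## 3 Timely-Coordinated Response

### 3.1 Background

Let $I\subseteq V$ and $k=|I|$. A *constraining function* assigns a value $\delta(i,j)\in\mathbb Z\cup\{\infty\}$ to each ordered pair of distinct members of $I$. A protocol *solves* the timely-coordinated response problem for $\delta$ if the following hold.

- In an untriggered run, no member of $I$ responds.
- In a triggered run, each $i\in I$ responds exactly once, at a time $\mathsf t(i)$, and $\mathsf t(j)\le \mathsf t(i)+\delta(i,j)$ for all $i\ne j$.

The finite values of $\delta$ define a weighted digraph on $I$. By a *component* we mean a strongly connected component of this digraph. A negative cycle makes the constraints unsatisfiable, so we assume throughout that there is none. The distance function $\hat\delta$ then satisfies the triangle inequality and $\hat\delta(i,i)=0$. Response times that obey $\delta$ also obey $\hat\delta$.

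Let $\Lambda$ be the largest absolute value of a finite value of $\hat\delta$. As in [7, Chapter 5], the function $\mu(i)=-\min_j\hat\delta(i,j)$ satisfies

$$0\le\mu(i)\le\Lambda,\qquad \mu(j)-\mu(i)\le\hat\delta(i,j). \tag{2}$$

A *path* is a nonempty sequence $\bar p=(p_1,\dots,p_m)$ in $I$ with every $\hat\delta(p_q,p_{q+1})$ finite. Repetitions are allowed. We call its entries *stops*, and the sum of these values its *length*. Given a starting time $t$, the *time of stop $q$* is

$$t_q=t+\sum_{l<q}\hat\delta(p_l,p_{l+1}).$$

**Definition 3.1 (Centipede; Readiness).** In a triggered run, a *centipede for $\bar p$ by $t$* is a sequence of nodes $\theta_1,\dots,\theta_m$ such that

$$(s,t_0)\leadsto\theta_m\leadsto\dots\leadsto\theta_1\qquad\text{and}\qquad\theta_q\dashrightarrow(p_q,t_q)\ \text{ for all }q.$$

For $i\in I$, the node $(i,t)$ is *ready* if the run is triggered and every path starting at $i$ has a centipede by $t$.

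A centipede by $t$ is also a centipede by any later time. All of its nodes precede $(p_1,t)$, so readiness depends only on the view.

The next theorem is the result of [7, Section 6.3] that we sharpen. It is phrased there with events in place of nodes. We include the argument for our formulation.

**Theorem 3.2 (Path-Traversing Centipede [7]).**

1. *If $i\in I$ responds at time $t$ under a solving protocol, then $(i,t)$ is ready.*
2. *If every $i\in I$ eventually becomes ready in every triggered run, then the rule "respond when first ready" solves the problem.*

*Hence, whenever the problem is solvable, this rule is optimal for every agent in every run.*

*Proof.* For part 1, we construct a centipede by $t$ for each path from $i$. We use induction on its number $m$ of stops, simultaneously for all runs and agents.

Let $r$ be the run, and let $\Pi$ be the set of nodes that precede $(i,t)$ in $r$. Form a run $r'$ as follows. Keep the deliveries at nodes of $\Pi$, and keep the input only if it occurs in $\Pi$. Give every other message its maximal delay. If its bound is infinite, deliver it later than in $r$ and, when $m>1$, later than $t_2$.

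No delivery moves into $\Pi$, so the view at $(i,t)$ is unchanged and $i$ responds at $t$ in $r'$. Thus $r'$ is triggered, and $(s,t_0)\in\Pi$. For $m=1$, take $\theta_1=(i,t)$.

For $m>1$, agent $p_2$ responds by $t_2$ in $r'$. By induction, $r'$ has a centipede $\theta_2,\dots,\theta_m$ for $(p_2,\dots,p_m)$ by $t_2$. Take a chain of steps in $r'$ from $(s,t_0)$ through $\theta_m,\dots,\theta_2$, and let $\theta$ be its last node in $\Pi$. The part up to $\theta$ is also a chain in $r$. Every later message step takes exactly its bound, so $\theta$ guarantees all later nodes of the chain. Replace each $\theta_q$ that comes after $\theta$ by $\theta$, and put $\theta_1=(i,t)$. This is a centipede in $r$.

For part 2, suppose that $(i,t)$ is ready and $\hat\delta(i,j)<\infty$. Prefixing $i$ to the paths from $j$ shows that $(j,t+\hat\delta(i,j))$ is ready. The first times of readiness therefore obey $\delta$. ∎

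### 3.2 Measures of Cost

The *latency* of a response at time $t$ is $t-t_0+1$.

**Definition 3.3 (Complete Set).** A set $\mathcal P$ of paths is *$(n,T)$-complete* if the following holds in every triggered run of every context with at most $n$ agents in which the problem is solvable: whenever $i\in I$, $t_0\le t<t_0+T$, and $(i,t)$ is not ready, some path in $\mathcal P$ starting at $i$ has no centipede by $t$.

**Definition 3.4 (Efficient Protocols).** The *readiness problem* for $\delta$ asks, given a context and the view at $(i,t)$, whether $(i,t)$ is ready.

A *polynomial-time protocol* for $\delta$ is a single algorithm with the same input. It decides in polynomial time whether to respond, and it solves the response problem in every context in which that problem is solvable.

Such a protocol is *$\alpha$-competitive* if, in all triggered runs of these contexts, the latency of every agent is at most $\alpha$ times its optimal latency.

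This definition covers every uniform protocol whose local computation is polynomial in the time and the size of the context, since its states can be recomputed from the view.

## 4 The Constraining Function

For $y,z$ in one component, call $\hat\delta(y,z)+\hat\delta(z,y)\ge0$ their *slack*. It is the width of the interval allowed for the difference of their response times. The next lemma says that under a circular function, each component is a ring of classes with zero slack inside each class.

**Lemma 4.1 (Ring Structure).** *Let $\delta$ be circular and let $C$ be a component. There are a partition $C=C_1\cup\dots\cup C_g$, a function $f:C\to\mathbb Z$ and an integer $\sigma\ge0$ such that, for $y\in C_a$ and $z\in C_{a'}$,*

$$\hat\delta(y,z)=f(z)-f(y)+\begin{cases}0&a\le a',\\ \sigma&a>a'.\end{cases}$$

*Proof.* If some slack in $C$ is positive, choose $x,x'\in C$ with the least positive slack $\sigma$. Otherwise choose any $x\in C$. Put $f=\hat\delta(x,\cdot)$ and

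$$w(y,z)=\hat\delta(y,z)+f(y)-f(z).$$

Then $w\ge0$ and $w(x,\cdot)=0$. Passing from $\hat\delta$ to $w$ preserves slacks, the triangle inequality and the equalities in (1). If all slacks vanish, then $w\equiv0$ and we take $g=1$ and $\sigma=0$.

Otherwise, apply (1) to $x,x',z$. It gives $w(z,x')=0$ or $w(x',z)+w(z,x)=\sigma$. In both cases $w(z,x)\le\sigma$. Since $w(z,x)$ is the slack of $x$ and $z$, it equals $0$ or $\sigma$. Consequently $w(y,z)\le w(y,x)+w(x,z)\le\sigma$ for all $y,z\in C$.

We claim that $w(y,z)=0$ or $w(z,y)=0$ for all $y,z\in C$. If $w(y,x)=0$ or $w(z,x)=0$, this follows by passing through $x$. Otherwise both equal $\sigma$. Then (1), applied to $x,y,z$, gives $w(z,y)=0$ or $w(y,z)+\sigma=\sigma$, as claimed.

The relation $w(y,z)=0$ is therefore a total preorder. Let $C_1,\dots,C_g$ be its classes in order. If $w(y,z)>0$, then $w(z,y)=0$. Thus $w(y,z)$ is a positive slack that is at most $\sigma$, and so it equals $\sigma$. ∎

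## 5 A Finite Response Logic

### 5.1 Arbitrary Constraining Functions

Fix a triggered run and a node $(i,t)$ with $i\in I$ and $t\ge t_0$. Put $T=t-t_0+1$ and

$$X=\{\theta:(s,t_0)\leadsto\theta\leadsto(i,t)\}.$$

The nodes of any one agent in $X$ form a chain with at most $T$ elements. Hence $|X|\le nT$, and the order $(X,\leadsto)$ has at most $(T+1)^n$ down-sets. For a down-set $Y$, define

$$\Phi_{j,u}(Y)=\{\theta\in X:\ \theta\leadsto\theta'\dashrightarrow(j,u)\text{ for some }\theta'\in Y\}.$$

This is a down-set contained in $Y$, and it is monotone in both $Y$ and $u$.

**Lemma 5.1 (Sieve).** *For a path $(p_1,\dots,p_m)$ from $i$, put $X_0=X$ and $X_q=\Phi_{p_q,t_q}(X_{q-1})$. Then $X_1=X$, and the path has a centipede by $t$ if and only if $X_m\ne\emptyset$.*

*Proof.* If $X$ is nonempty, then $(i,t)$ is its greatest element, so $X_1=X$. By induction on $q$, a node $\theta\in X$ lies in $X_q$ exactly when there is a chain $\theta\leadsto\theta_q\leadsto\dots\leadsto\theta_1$ with $\theta_l\dashrightarrow(p_l,t_l)$ for all $l\le q$. The last node of any centipede lies in $X$, so the lemma follows. ∎

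A single path can thus be checked in polynomial time. To check all paths together, we use dynamic programming over down-sets, a standard device in precedence-constrained sequencing [10].

**Theorem 5.2 (Short Paths).** *If $(i,t)$ is not ready, then some path from $i$ with at most $nT+1$ stops has no centipede by $t$. Readiness can be decided in time $(T+1)^n$ times a polynomial in the input size, even when $\delta$ is part of the input.*

*Proof.* We assign time labels $E(Y,j)$ to some pairs consisting of a down-set and a member of $I$. Initially the only label is $E(X,i)=t$.

Process the labelled pairs in order of decreasing $|Y|$. To process $(Y,j)$, consider each $j'$ with $\hat\delta(j,j')<\infty$, and put

$$u=E(Y,j)+\hat\delta(j,j'),\qquad Y'=\Phi_{j',u}(Y).$$

If $Y'\ne Y$, give $(Y',j')$ the label $u$, unless it already has a smaller one. Labels are final when they are processed, and the running time is as claimed.

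By induction, each labelled pair $(Y,j)$ comes from a path with at most $1+|X\setminus Y|$ stops. This path ends at $j$ at time $E(Y,j)$, and its sieve ends in $Y$.

Conversely, consider any path from $i$. We claim that for each $q\ge1$ there is a labelled pair $(Y,j)$ with

$$Y\subseteq X_q\qquad\text{and}\qquad E(Y,j)+\hat\delta(j,p_q)\le t_q.$$

For $q=1$, take $(X,i)$. Given such a pair for $q$, the triangle inequality gives $u:=E(Y,j)+\hat\delta(j,p_{q+1})\le t_{q+1}$. Hence $Y':=\Phi_{p_{q+1},u}(Y)\subseteq X_{q+1}$. If $Y'=Y$, the same pair serves for $q+1$. Otherwise $(Y',p_{q+1})$ does.

By Lemma 5.1, $(i,t)$ fails to be ready exactly when some pair $(\emptyset,j)$ is labelled. The path behind that label has at most $|X|+1$ stops. ∎

A short path without a centipede certifies non-readiness, as does a view that does not contain the input. This proves part 1 of Theorem 1.2, and the upper bound in part 3(a).

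### 5.2 Circular Constraining Functions

**Theorem 5.3 (Few Paths).** *Let $\delta$ be circular and put $m=nT+1$. There is an explicit $(n,T)$-complete set of at most $(k^2m+1)^k$ paths, each with polynomially many stops. If $\delta$ has only one component, then $k^2m$ paths suffice.*

*Proof.* Consider a path with at most $m$ stops. Its stops in any one component $C$ form a contiguous segment, say from $y\in C_a$ to $z\in C_{a'}$, in the notation of Lemma 4.1.

Call a step to a class of smaller index a *wrap*, and let $\ell<m$ be the number of wraps in the segment. Tag each stop with the pair (number of wraps so far in the segment, index of its class). The tags are lexicographically nondecreasing. By Lemma 4.1, a stop at $v$ after $\ell'$ wraps comes exactly

$$f(v)-f(y)+\ell'\sigma \tag{3}$$

time units after the start of the segment.

Define the *standard segment* for $(y,z,\ell)$ as follows. Start with $y$. Then go through all tags from $(0,a)$ to $(\ell,a')$ in lexicographic order, and for each tag list the members of its class $m$ times over. End with $z$.

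The original segment is a subsequence of the standard one, with its tags preserved, and (3) holds in both. Replacing every segment by its standard segment therefore gives a path that contains all the original stops at their original times. A centipede for the new path restricts to a centipede for the original path.

By Theorem 5.2, the paths composed of standard segments, at most one per component, form a complete set. There are at most $k$ segments in such a path, and at most $k^2m$ choices for each. ∎

Together with Lemma 5.1 and Theorem 3.2, this proves part 2 of Theorem 1.2. For circular functions with one component, the running time is polynomial even when $\delta$ is part of the input.

### 5.3 Trading Latency for Computation

Any constraining function can be tightened to a circular one. We bound the resulting delay by the pigeonhole argument that extracts brooms from long centipedes [3], [7, Section 9.1].

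**Theorem 5.4 (Tightening).** *Every fixed $\delta$ has a $(1+(k+1)\Lambda)$-competitive polynomial-time protocol.*

*Proof.* Put $\delta'(i,j)=\mu(j)-\mu(i)$ if $\hat\delta(i,j)<\infty$, and $\delta'(i,j)=\infty$ otherwise. By (2), $\delta'\le\delta$. The function $\delta'$ has the same paths and components as $\delta$. All of its slacks vanish, so it is circular.

Suppose that $(i,t)$ is ready for $\delta$, and let $T=t-t_0+1$. We show that $(i,t')$ is ready for $\delta'$, where $t'=t+(k+1)\Lambda T$.

Let $\bar p$ be a path from $i$ that visits the components $C^1,\dots,C^e$ in this order. Form a second path consisting of $i$, then $T$ listings of $C^1$, then $T$ listings of $C^2$, and so on. With respect to $\delta$, this path has a centipede by $t$, and all its stop times are at most $t+k\Lambda T$.

The nodes of this centipede have times in $[t_0,t]$, so the node changes at most $T-1$ times along it. For each $l$, some listing of $C^l$ therefore uses a single node $\theta^l$. This node guarantees $(j,t+k\Lambda T)$ for every $j\in C^l$.

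When $\bar p$ starts at $t'$ and is timed by $\delta'$, a stop at $j$ has time $t'+\mu(j)-\mu(i)\ge t+k\Lambda T$. Assigning $\theta^l$ to its stops in $C^l$ gives the required centipede.

Now let the problem for $\delta$ be solvable. By Theorem 3.2, the rule "respond when first ready for $\delta'$" solves the problem for $\delta'$, and hence for $\delta$. It has the stated ratio, and it runs in polynomial time by Theorem 5.3. ∎

Scaling $\delta$ by $\lambda$ scales $\Lambda$ by $\lambda$. This gives the upper bound in part 3(c), with $C=(k+1)\Lambda$.

## 6 Non-Circular Constraining Functions

Throughout this section $\delta$ is not circular. Fix $x,y,z$ in one component that violate (1), with

$$\rho:=\hat\delta(x,y)+\hat\delta(y,x)>0.$$

These three agents are distinct. After exchanging $x$ and $y$ if necessary, there is an integer $\kappa>0$ with

$$\rho+\kappa=\hat\delta(x,z)+\hat\delta(z,y)+\hat\delta(y,x)\le\hat\delta(x,y)+\hat\delta(y,z)+\hat\delta(z,x). \tag{4}$$

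### 6.1 Background

We pass through a weighted common supersequence problem. Shortest common supersequence is NP-hard [13], also over two letters [16], and over three letters without equal adjacent symbols [12]. Hardness of approximation is known for unbounded alphabets [11] and fixed alphabets [6]. The link with precedence-constrained scheduling appears in [5].

We need a statement that holds for all positive $\rho$ and $\kappa$, with a gap linear in the length of the words, so we give a full reduction. Reducing from vertex cover follows Maier [13]. Amplifying a gap by products is used in this area by Jiang and Li [11]. Lemma 6.5 adapts the greedy codes of Schulman and Zuckerman [17].

The only hardness result that we import is the following consequence of [15] and [1]. We write $\operatorname{vc}$ for the minimum size of a vertex cover.

**Theorem 6.1 ([1, 15]).** *There are constants $d_0$ and $\eta>0$ for which the following is NP-hard. Given a graph $G$ with all degrees between 1 and $d_0$, and a positive integer $K$, distinguish $\operatorname{vc}(G)\le K$ from $\operatorname{vc}(G)\ge(1+\eta)K$.*

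### 6.2 From Words to Contexts

A binary word $W$ *dominates* a binary word $P$ if there is a strictly increasing map $\varphi$ of positions with $P_a\le W_{\varphi(a)}$ for all $a$. Put

$$\operatorname{cost}(W)=\rho|W|+\kappa|W|_1,$$

where $|W|_1$ is the number of ones in $W$. For a nonempty finite set $\mathcal W$ of nonempty binary words, let $\operatorname{opt}(\mathcal W)$ be the least cost of a word that dominates all of them.

Let $\langle W\rangle$ be obtained from $W$ by the substitutions $0\mapsto yx$ and $1\mapsto zyx$. Adjacent letters of $\langle W\rangle$ differ, and $x\langle W\rangle$ is a path of length $\operatorname{cost}(W)$. If $W$ dominates $P$, then $\langle P\rangle$ is a subsequence of $\langle W\rangle$.

Conversely, cut any path from $x$ into *rounds*. A round ends at the first stop at $x$ that follows a stop at $y$ in that round, and the next round starts there. The *trace* of the path has one letter for each completed round: 1 if the round visits $z$, and 0 otherwise. The trace of a prefix is a prefix of the trace.

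**Lemma 6.2.** *Let $\bar p$ be a path from $x$ to $x$ with trace $W$. Its length is at least $\operatorname{cost}(W)$. If $\langle P\rangle$ is a subsequence of $\bar p$, then $W$ dominates $P$.*

*Proof.* By the triangle inequality and (4), a round has length at least $\rho$, and at least $\rho+\kappa$ if it visits $z$. What remains after the last round is a closed path, and has nonnegative length.

Fix an occurrence of $\langle P\rangle$ in $\bar p$. Map each letter of $P$ to the round containing the first symbol of its image $yx$ or $zyx$. That round ends no later than the final $x$ of this image, so the map is strictly increasing. Ones are mapped to rounds that visit $z$. ∎

Given $\mathcal W$ and a positive integer $F$, we build a context. Its agents are the members of $I$, the agent $s$, and three *helpers* $[P,x],[P,y],[P,z]$ for each $P\in\mathcal W$. The *type* of $[P,c]$ is $c$, and the type of $s$ is $x$. The channels are exactly the following.

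| Channel | Bound |
|---|---|
| From an agent outside $I$ to each $j\in I$ other than its type | $1$ |
| From $s$ to $x$ | $F$ |
| From $[P,c]$ to $c$ | $F+\Lambda$ |
| From $s$ to each helper, and between distinct helpers of the same word | $F+\Lambda$ |

Members of $I$ have no outgoing channels, so the bounds in the first three rows are also distances. The problem is solvable: $s$ announces $t_0$, and each $j\in I$ responds at time $t_0+F+\mu(j)$.

We use one run, with $t_0=0$. For $P\in\mathcal W$ with $\langle P\rangle=c_1\cdots c_\ell$, put

$$\zeta_\ell=(s,0),\qquad \zeta_a=([P,c_a],\ \ell-a)\quad(1\le a<\ell).$$

The agent of $\zeta_a$ has type $c_a$. For each $a<\ell$, the message sent at $\zeta_{a+1}$ to the agent of $\zeta_a$ takes one step. All other messages take their full bound.

Let $R$ be the greatest length of a word in $\mathcal W$, and put $t^*=3R+\Lambda$.

**Lemma 6.3 (Encoding).** *The following hold in this run.*

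1. *If $t+\operatorname{opt}(\mathcal W)<F$, then $(x,t)$ is not ready.*
2. *Suppose that $t^*<F$ and that a path from $x$ has no centipede by $t^*$. Then its trace has a prefix $W$ that dominates all words of $\mathcal W$ and satisfies $t^*+\operatorname{cost}(W)<F$.*

*Proof.* For part 1, let $W$ attain the optimum and take $\bar p=x\langle W\rangle$. Its stop times satisfy

$$t_q+\hat\delta(p_q,x)\le t+\operatorname{cost}(W)<F.$$

Thus $t_q<F+\Lambda$ always, and $t_q<F$ when $p_q=x$. Hence no node of an agent outside $I$ guarantees a stop at the type of that agent.

Suppose that $\theta_1,\dots,\theta_m$ is a centipede for $\bar p$ by $t$. If some $\theta_q$ with $q\ge2$ belonged to $j\in I$, then so would $\theta_1$ and $\theta_2$. This would force $p_1=p_2=j$, which is false.

All the nodes have times at most $t<F$. Before time $F$, the only deliveries outside $I$ are the steps $\zeta_{a+1}\to\zeta_a$. So $\theta_2,\dots,\theta_m$ belong to $s$ and to the helpers of a single word $P$. Write $\langle P\rangle=c_1\cdots c_\ell$.

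For a node $\theta$ of these agents with $(s,0)\leadsto\theta$, let $\zeta_{\iota(\theta)}$ be the latest $\zeta_a$ that has the same agent as $\theta$ and is no later than $\theta$. The index $\iota$ does not increase along a causal step among these nodes. Therefore, for $q\ge2$, the index $\iota(\theta_q)$ is nondecreasing in $q$. Also $c_{\iota(\theta_q)}\ne p_q$, by the first paragraph.

Choose $2\le q_1<\dots<q_\ell$ with $p_{q_a}=c_a$. Induction on $a$ gives $\iota(\theta_{q_a})>a$. For $a=\ell$ this is impossible.

For part 2, let $\bar p'$ be the prefix ending at the last stop at $x$ whose time is less than $F$. Suppose that some $\langle P\rangle=c_1\cdots c_\ell$, with $P\in\mathcal W$, is not a subsequence of $\bar p'$.

Match $\langle P\rangle$ greedily along $\bar p'$. If $a<\ell$ letters have been matched after stop $q$, assign $\zeta_{a+1}$ to that stop. Then $c_{a+1}\ne p_q$, because either $p_q$ failed to match $c_{a+1}$, or it matched $c_a\ne c_{a+1}$. Assign $(s,0)$ to all stops after $\bar p'$.

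Every stop time is at least $t^*-\Lambda=3R$, and every $\zeta_a$ has time less than $3R$. Each assigned node therefore guarantees its stop through a channel of bound 1, except at the stops at $x$ after $\bar p'$. Those have time at least $F$, so $(s,0)$ guarantees them too. We have built a centipede, which is a contradiction.

Thus $\bar p'$ contains every $\langle P\rangle$ as a subsequence. By Lemma 6.2, its trace is the required prefix. ∎

**Corollary 6.4 (Many Paths).** *For $n\ge k+4$ and $T\ge\Lambda+4$, every $(n,T)$-complete set has at least $2^{\lfloor(T-\Lambda-1)/3\rfloor}$ paths.*

*Proof.* Put $R=\lfloor(T-\Lambda-1)/3\rfloor$, so that $t^*<T$. For $P\in\{0,1\}^R$, take $\mathcal W=\{P\}$ and $F=t^*+\operatorname{cost}(P)+1$. The context has $k+4$ agents, and $(x,t^*)$ is not ready.

By Lemma 6.3, a complete set contains a path whose trace has a prefix $W$ that dominates $P$ and costs at most $\operatorname{cost}(P)$. Since $\rho,\kappa>0$, the words $W$ and $P$ have the same length and the same number of ones. Hence $W=P$. Distinct words $P$ therefore require distinct paths. ∎

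This completes the proof of part 3(a) of Theorem 1.2.

### 6.3 From Hypergraphs to Words

Call a binary word *balanced* if it is a concatenation of pairs 01 and 10. Any factor (contiguous subword) $Z$ of a balanced word has at most $|Z|/2+1$ ones.

**Lemma 6.5 (Code).** *Given $N\ge2$, one can compute, in time polynomial in $N$, a positive integer $u=O(\log N)$ and balanced words $A_1,\dots,A_N$ of length $3h$, where $h=512u$, with the following property. For $a\ne a'$, no length-$h$ factor of $A_a$ has a common subsequence of length $h-8u$ with a length-$h$ factor of $A_{a'}$.*

*Proof.* Fix a balanced word of length $3h$, and count the balanced words that conflict with it. There are at most $9h^2$ choices for the locations of the two factors. The omitted positions can be chosen in at most

$$\binom h{h/64}^2\le(64\mathrm e)^{h/32}\le2^{15h/64}$$

ways. These choices determine $63h/64$ letters of the second word, and hence at least $63h/128$ of its pairs. The fraction of balanced words in conflict is thus at most $9h^22^{-h/4}$.

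Take the least $u\ge1$ with $9h^22^{-h/4}N<1$, and choose the words greedily. There are $2^{3h/2}=N^{O(1)}$ candidates, and a conflict can be tested in polynomial time. ∎

A *strong colouring* of a hypergraph gives distinct colours to the vertices of each hyperedge.

**Lemma 6.6 (Covers and Words).** *Fix integers $\ell,\chi\ge2$, and put $Q=6146$, $B=1536\ell$ and $L=(B+2)(\chi+1)$. Let $H$ be an $\ell$-uniform hypergraph on $\nu\ge2$ vertices, given with a strong colouring by the colours $1,\dots,\chi$.*

*One can compute in polynomial time a positive integer $u$ and a set $\mathcal W$ of binary words, whose longest word $M$ has length $1536LQu\nu$, such that*

$$\tfrac18\min(\rho,\kappa)\,Qu\operatorname{vc}(H)\ \le\ \operatorname{opt}(\mathcal W)-\operatorname{cost}(M)\ \le\ 768\,\kappa\,Qu\operatorname{vc}(H).$$

The word $M$ will be periodic. Each hyperedge gives a word that is $\ell-1$ periods shorter and contains one test for each of its vertices. A test either costs a whole period or requires changes near an occurrence of its vertex. So at least one test must be paid for by changes.

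*Proof.* **Construction.** Apply Lemma 6.5 with $N=Q\nu$. Put $\beta=3h=1536u$, $\Delta=N\beta$, and

$$U=A_1\cdots A_N,\qquad M=U^L.$$

We divide words into consecutive *blocks* of length $\beta$ and *periods* of length $\Delta$. Number the vertices $1,\dots,\nu$. In every period, vertex $v$ *owns* the blocks $(v-1)Q+1,\dots,vQ$. The *home period* $\pi(v)$ is $B+2$ times the colour of $v$.

For a hyperedge with vertices $v_1,\dots,v_\ell$ in increasing order of colour, form a word as follows. Start from $U^{L-\ell+1}$. For each $j$, overwrite with ones the blocks owned by $v_j$ in period $\pi(v_j)-(j-1)$. Call these $Q$ blocks *test $j$*. At least $B$ whole periods lie before the first test, between consecutive tests, and after the last test.

The set $\mathcal W$ consists of $M$ and the words of all hyperedges.

**Upper bound.** Take a minimum cover. Obtain $W$ from $M$ by overwriting with ones the blocks of each cover vertex in its home period. Then $W$ dominates $M$, and the added cost is $\kappa Q(\beta/2)\operatorname{vc}(H)$.

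Consider the word of a hyperedge, and choose $j$ with $v_j$ in the cover. Call the other $\ell-1$ tests *skipped*. Shift each position outside the skipped tests by $\Delta$ times the number of skipped tests before it. Test $j$ lands on the overwritten blocks of $v_j$. Positions outside all tests land on equal letters of $M$.

This leaves a free interval of length $\Delta+Q\beta$ for each skipped test. The interval contains at least $\Delta/2\ge Q\beta$ ones, so the test fits in it. Thus $W$ dominates all of $\mathcal W$.

**Lower bound.** Let $W$ dominate all of $\mathcal W$, and fix a map $\psi$ witnessing that it dominates $M$. Call a position of $W$ a *defect* if it lies outside the image of $\psi$, or if it carries a one and is the image of a zero. Let $D$ be the number of defects, and let $D(J)$ be the number in an interval $J$. Then

$$|W|\le|M|+D,\qquad \operatorname{cost}(W)-\operatorname{cost}(M)\ge\min(\rho,\kappa)D.$$

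It suffices to prove that $D\ge Qu\operatorname{vc}(H)/8$. Since $\Delta\ge Qu\nu$, we may assume that $D\le\Delta/8$.

The *span* of an interval of blocks of $M$ is the smallest interval of $W$ containing its image under $\psi$. Call an interval of $m\ge1$ blocks *dense* if its span contains at least $mu/4$ defects. Let $S$ be the set of vertices whose $Q$ blocks in some period of $M$ all lie in a dense interval.

*Step 1: $S$ is small.* Take a minimal family of dense intervals that has the same union as all dense intervals. No block lies in three of its members. No position of $W$ lies in three of their spans either, since the last image of $\psi$ at or before that position would give a block common to all three. The union therefore has at most $8D/u$ blocks, and

$$Q|S|\le8D/u.$$

It remains to show that $S$ is a cover. Fix a hyperedge, its word $P$, and a map $\varphi$ witnessing that $W$ dominates $P$. For a block of $P$, let its *hull* $J$ be the smallest interval containing its image under $\varphi$. Define its *waste* as $|J|-\beta+D(J)$. Call the block *tight* if its waste is at most $u$.

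*Step 2: tight blocks are aligned.* We claim that if block $g$ of $P$ is tight, then it is not part of a test, and its hull $J$ meets the $\psi$-image of a block $q$ of $M$ with $q\equiv g\pmod N$.

Let $Z$ be the factor of $M$ that $\psi$ maps into $J$. Then $\beta-u\le|Z|\le|J|\le\beta+u$. The number of ones of $W$ in $J$ is at most

$$|J|/2+1+D(J)\le\beta/2+2u<\beta.$$

So the block is not part of a test. It is a codeword $A$, and it has exactly $\beta/2$ ones.

It follows that $\varphi$ maps at most $2u$ zeros of $A$ to ones. It maps at most $u$ letters of $A$ to defects. The remaining letters are matched by $\psi^{-1}\varphi$, in order, to equal letters of $Z$. At most $3u$ letters of $A$ and $4u$ letters of $Z$ are unmatched.

Since $|Z|\ge2h$, some $h$ consecutive positions of $Z$ lie in a single block $q$ of $M$. At least $h-4u$ of them are matched, and their partners lie in a factor of $A$ of length at most $h+3u$. After discarding at most $3u$ matches, we obtain a common subsequence of length at least $h-7u$ of two length-$h$ factors. By Lemma 6.5, $q\equiv g\pmod N$.

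Choose one such $q$ for each tight block $g$. Call it the *anchor* of $g$, and call the integer $(q-g)/N$ the *lag* of $g$.

*Step 3: the lags are nondecreasing and lie in $\{0,\dots,\ell-1\}$.* The offset $\varphi(a)-a$ is nondecreasing in $a$. It lies between $0$ and $|W|-|P|\le(\ell-1)\Delta+D$.

The offsets of $\psi$ lie between $0$ and $D$, and a tight hull has length less than $2\beta$. Hence, at the first position of a tight block, the offset of $\varphi$ differs from $\Delta$ times the lag by at most $2\beta+D\le\Delta/4$. The assertion follows because lags are integers.

*Step 4: the lag is unchanged across some test.* The hulls are disjoint, so the total waste is at most $|W|-|P|+D\le\ell\Delta$. Fewer than $\ell\Delta/u=BN$ blocks are therefore not tight. So there is a tight block before the first test, between any two consecutive tests, and after the last test.

By Step 3, the lag cannot increase $\ell$ times. For some $j$, the last tight block before test $j$ and the first tight block after it thus have the same lag.

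*Step 5: $v_j\in S$.* Let $m\ge Q$ be the number of blocks strictly between these two tight blocks. None of these $m$ blocks is tight.

The two anchors are the ends of an interval of $m+2$ blocks of $M$. This interval is a translate, by whole periods, of an interval of blocks of $P$ that contains test $j$. It therefore contains the $Q$ blocks of $v_j$ in some period.

Its span $J$ has length at most $(m+2)\beta+D(J)$, and contains the hulls of all $m$ intermediate blocks. Summing their waste gives

$$mu\le|J|-m\beta+D(J)\le2\beta+2D(J).$$

Since $m\ge Q=4\beta/u+2$, we get $D(J)\ge(m+2)u/4$. The interval is dense, so $v_j\in S$.

Thus $S$ is a cover, and Step 1 gives $D\ge Qu\operatorname{vc}(H)/8$. ∎

### 6.4 The Hardness of Responding Early

**Theorem 6.7 (Hardness).** *For non-circular $\delta$, the readiness problem is coNP-hard, even in contexts with finite bounds in which the response problem is solvable. Moreover, there is $c>0$ such that, unless P = NP, for no integer $\lambda\ge1$ does $\lambda\delta$ have a $(1+c\lambda)$-competitive polynomial-time protocol.*

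*Proof.* Let $(G,K)$ be an instance of Theorem 6.1, with $\nu_0$ vertices. Since $\nu_0/(2d_0)\le\operatorname{vc}(G)\le\nu_0$, we may assume that $K$ lies in this range.

We first enlarge the gap. Put $H_1=G$. Let $H_{e+1}$ have vertex set $V(G)\times V(H_e)$ and hyperedges

$$(\{v\}\times E)\cup(\{v'\}\times E'),$$

where $vv'$ is an edge of $G$ and $E,E'$ are hyperedges of $H_e$. A set covers $H_{e+1}$ exactly when the vertices $v$ over which its fibre covers $H_e$ form a cover of $G$. Hence $\operatorname{vc}(H_e)=\operatorname{vc}(G)^e$.

The hypergraph $H_e$ is $2^e$-uniform and has $\nu=\nu_0^e$ vertices. A greedy colouring of $G$, applied in each coordinate, gives it a strong colouring with $(d_0+1)^e$ colours. Fix $e$ with

$$(1+\eta)^e\ge12288\,\kappa/\min(\rho,\kappa).$$

This constant depends only on $\delta$, so $H_e$ has polynomial size. Apply Lemma 6.6 to $H_e$, and put $R=|M|$.

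Now fix $\lambda$ and work with $\lambda\delta$. This multiplies $\rho$, $\kappa$ and $\Lambda$ by $\lambda$. Below, these three symbols keep their values for $\delta$, while costs, the context and $t^*=3R+\lambda\Lambda$ are those for $\lambda\delta$. Put $\Gamma=768\lambda\kappa QuK^e$. Lemma 6.6 gives

$$\begin{aligned}
\operatorname{vc}(G)\le K&\ \Longrightarrow\ \operatorname{opt}(\mathcal W)\le\operatorname{cost}(M)+\Gamma,\\
\operatorname{vc}(G)\ge(1+\eta)K&\ \Longrightarrow\ \operatorname{opt}(\mathcal W)\ge\operatorname{cost}(M)+2\Gamma.
\end{aligned}$$

Also $\Gamma\ge c_0\lambda R$, where $c_0=\kappa/(2L(2d_0)^e)$ depends only on $\delta$.

Build the context and run of Section 6.2 with $F=t^*+\operatorname{cost}(M)+2\Gamma$. The size of the context and all its bounds are polynomial in $\nu_0$. Lemma 6.3 gives the following.

- If $\operatorname{vc}(G)\le K$, then $(x,t)$ is not ready for any $t<t^*+\Gamma$.
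- If $\operatorname{vc}(G)\ge(1+\eta)K$, then $(x,t^*)$ is ready.

For $\lambda=1$, this proves coNP-hardness.

Let $c=c_0/5$, and suppose that $\lambda\delta$ has a $(1+c\lambda)$-competitive polynomial-time protocol. Instances of bounded size can be decided directly, so assume that $t^*+1\le4R$. In the first case, Theorem 3.2 forbids $x$ to respond before time $t^*+\Gamma$. In the second case, the latency of $x$ is at most

$$(1+c\lambda)(t^*+1)\le t^*+1+4c\lambda R<t^*+1+\Gamma,$$

so $x$ does respond before that time. Running the protocol on the views of $x$ at all times $t<t^*+\Gamma$ distinguishes the two cases in polynomial time. Hence P = NP. ∎

Together with Theorems 5.2 and 5.4, this proves parts 3(b) and 3(c), and completes the proof of Theorem 1.2.

## 7 Previously Studied Problems

The ordered, simultaneous and timed response problems of Ben-Zvi and Moses have zero slack within every component (see [7, Section 6.1]). They are therefore circular. The same is true of every function whose components have at most two agents, and of every function whose graph is a directed cycle. The last two classes allow mutual constraints with positive slack, which those earlier problems exclude.

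The constant function $\delta\equiv\varepsilon$, for an integer $\varepsilon\ge0$, expresses the $\varepsilon$-coordination of Halpern and Moses [9]. It is circular exactly when $\varepsilon=0$ or $|I|\le2$. Applying Theorem 1.2(3) to $\delta\equiv1$ and its multiples gives the following.

**Corollary 7.1 ($\varepsilon$-Coordination).** *In the model of Section 2, fix $|I|\ge3$. For every integer $\varepsilon\ge1$, readiness for $\delta\equiv\varepsilon$ is coNP-complete. Unless P = NP, the infimum of the competitive ratios of polynomial-time protocols is $1+\Theta(\varepsilon)$.*

In a solvable shared-clock context with full information, an agent first becomes ready exactly when it first attains its coordinate of timely common knowledge of the input [7, Chapter 8]. Theorem 1.2 thus also classifies the complexity of recognising that moment.

## 8 Discussion and Open Questions

For a fixed number of agents, Corollary 6.4 and Theorem 5.2 separate two ways of evaluating the optimal rule, without any complexity assumption. Checking a predetermined list of paths can take exponential time, whereas merging paths that leave the same down-set takes polynomial time. We do not know whether the exponent of $T$ must grow with $n$.

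The constants in Theorem 1.2(3c) are far apart. The exact best ratio is open even for three agents and $\delta\equiv\varepsilon$.

Finally, the characterisation in [7] also covers continuous time and infinitely many agents, and our results do not. Our bounds rely on the fact that every message takes at least one time step. It would be interesting to know what replaces them when messages can be arbitrarily fast.
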